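# A Short Proof of the Sharp Bounds for Sequential Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In sequential federated learning (SFL), $M$ clients take turns in a random order, and each runs $K$ steps of SGD on one shared model. Li and Lyu (2025) proved lower bounds showing that the known convergence rates of SFL on heterogeneous convex problems are sharp. We give a short, self-contained proof of these lower bounds. On a piecewise quadratic function, the mean of the iterate obeys an exact linear recursion driven by its mean absolute value, and a triangle inequality bounds this driving term from below. The argument also covers larger learning rates and any number of rounds, which removes a condition-number gap that Li and Lyu left open. One term of their general convex bound must be capped at the trivial error level, and we show that it is false otherwise. A one-page proof of the upper bounds is included.

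## 1 Introduction

Federated Learning (FL) trains one model on data held by many clients. In parallel FL, the clients work simultaneously and a server averages their models (McMahan et al., 2017). In sequential FL (SFL), the model travels from one client to the next (Chang et al., 2018). With one exact gradient step per client, SFL becomes SGD with Random Reshuffling (SGD-RR).

Li and Lyu (2023) obtained upper bounds for SFL. The main new result of Li and Lyu (2025), their Theorems 5 and 6, is that these bounds are sharp in the convex cases when the number of rounds is large. Their proof shows that the iterates drift away from the minimizer of a function whose curvature differs on its two sides. It is long for two reasons:

(i) *The curvature depends on the sign of the iterate.* To follow this sign, the proof conditions on the start of a round and on partial sums of the permutation. It then needs displacement bounds, sign probabilities and a coupling with a quadratic problem.

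(ii) *These estimates need a small learning rate.* Larger learning rates require other constructions, and gradient noise requires a second version of the analysis.

We avoid following the sign. The update can be written as
$$v_{t+1}=(1-h)v_t+\tfrac h2|v_t|+(\text{a term of mean zero}),$$
so it suffices to bound $\mathbb E|v_t|$ from below. This is easy, because two iterates half a round apart cannot both be small when the mean-zero terms between them have a large sum.

Our contributions are the following.

- We prove the lower bounds of SFL from this observation and one elementary lemma on random signs (Subsection 4.3, Theorem 2 and Corollary 3). No earlier result on SGD, SGD-RR or SFL is used.
- The same proof gives, for every $K$ and every learning rate, the dependence on the condition number known for SGD-RR. This answers the question in Appendix F of Li and Lyu (2025).
- We give a compact proof of the upper bounds (Subsection 4.2, Theorem 1), so that both sides of the sharpness claim can be checked here.

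## 2 Related Work

The closest works are the lower bounds for SGD-RR and their extension to SFL.

Safran and Shamir (2020, 2021) studied quadratics perturbed by linear terms with balanced signs. Rajput et al. (2020) obtained the sharp rate for general smooth strongly convex functions by using a piecewise quadratic. Yun et al. (2022) and Cha et al. (2023) refined that analysis, and Li and Lyu (2025) extended the proof of Cha et al. to multiple local steps. Woodworth et al. (2020) and Glasgow et al. (2022) exploited the same kind of bias for Local SGD.

Several ingredients of our proof come from these works: the piecewise quadratic, the balanced signs, the extra coordinates that exclude very small and very large learning rates, and the tuning of the curvature in the general convex case. Treating weighted averages by keeping every mean above a fixed level follows Cha et al. (2023). Our sign lemma combines a standard symmetrization with the classical fourth-moment proof of Khintchine's inequality. What we add is the analysis of the drift in Lemma 5.

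Recently, Liu (2026) proved upper and lower bounds for SGD-RR on smooth convex problems that cover large learning rates and unequal smoothness constants, also using piecewise quadratics. That lower bound is stated for the uniform average of all inner iterates, with the worst case taken after the learning rate is fixed, and without local steps or gradient noise. Its statement therefore does not contain the theorems considered here. For $K=1$ and exact gradients, the rates in Theorem 2 already appear in Cha et al. (2023) and Liu (2026).

## 3 Setup

*Notation.* We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$, and set $0^0=1$. The norm is Euclidean, and $\Omega$ hides a positive absolute constant. There are $M$ clients, $K$ local steps and $R$ rounds. We put $N=MK$ and $T=NR$.

*Problem formulation.* The objective is
$$F(\mathbf x)=\frac1M\sum_{m=1}^MF_m(\mathbf x),\qquad F_m(\mathbf x)=\mathbb E_{\xi\sim\mathcal D_m}f_m(\mathbf x;\xi).$$

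*Update rule of SFL.* Each round draws a fresh uniform permutation $\pi$ of $[M]$. Clients $\pi_1,\dots,\pi_M$ then perform $K$ consecutive steps each. If $i_t$ is the client active at step $t$ and $\xi_t$ is a fresh sample from $\mathcal D_{i_t}$, then
$$\mathbf x_{t+1}=\mathbf x_t-\eta\nabla f_{i_t}(\mathbf x_t;\xi_t).$$
The model after $r$ rounds is $\mathbf x^{(r)}=\mathbf x_{rN}$. The output is
$$\bar{\mathbf x}=\frac{\sum_{r=0}^Rw_r\mathbf x^{(r)}}{\sum_{r=0}^Rw_r},$$
where the weights $w_r\ge0$ are deterministic and not all zero.

## 4 Convergence Analysis of SFL

### 4.1 Assumptions

Every $F_m$ is $L$-smooth, meaning that its gradient is $L$-Lipschitz, and $F^*=\inf F$ is finite. In the convex cases, $F$ has a minimizer $\mathbf x^*$ and every $F_m-\frac\mu2\|\cdot\|^2$ is convex, with $\mu>0$ (strongly convex) or $\mu=0$ (general convex). We write
$$\kappa=L/\mu,\quad D=\|\mathbf x^{(0)}-\mathbf x^*\|,\quad A=F(\mathbf x^{(0)})-F^*,\quad \zeta_*^2=\frac1M\sum_m\|\nabla F_m(\mathbf x^*)\|^2 .$$

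**Assumption 1.** The stochastic gradients are unbiased, and $\mathbb E\|\nabla f_m(\mathbf x;\xi)-\nabla F_m(\mathbf x)\|^2\le\sigma^2$ for all $m$ and $\mathbf x$.

**Assumption 2.** $\frac1M\sum_m\|\nabla F_m(\mathbf x)-\nabla F(\mathbf x)\|^2\le\beta^2\|\nabla F(\mathbf x)\|^2+\zeta^2$ for all $\mathbf x$.

**Assumption 3.** $\|\nabla F_m(\mathbf x)-\nabla F(\mathbf x)\|\le\zeta$ for all $m$ and $\mathbf x$.

Our hard instances satisfy Assumption 3. They therefore satisfy Assumption 2 with $\beta=0$ and have $\zeta_*\le\zeta$.

### 4.2 Upper Bounds of SFL

The following is Theorem 3 of Li and Lyu (2025), first proved in Li and Lyu (2023). We state it with smaller constants.

**Theorem 1.** *Let Assumption 1 hold, and let $\gamma:=\eta MK\le\frac1{6L}$.*

**Convex cases:** *With $w_r=(1-\mu\gamma/2)^{-(r+1)}$,*
$$\mathbb EF(\bar{\mathbf x})-F^*\le B+\frac{3\gamma\sigma^2}{MK}+11L\gamma^2\Big(\frac{\sigma^2}{MK}+\frac{\zeta_*^2}M\Big).$$
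*If $\mu=0$, then $B=\frac{3D^2}{2\gamma R}$. If $\mu>0$ and $\gamma\ge\frac1{\mu R}$, which is possible when $R\ge6\kappa$, then $B=2\mu D^2e^{-\mu\gamma R/2}$.*

**Non-convex:** *If Assumption 2 holds and $\gamma\le\frac1{6L(1+\beta^2/M)}$, then*
$$\min_{0\le r\le R}\mathbb E\|\nabla F(\mathbf x^{(r)})\|^2\le\frac{4A}{\gamma R}+\frac{4L\gamma\sigma^2}{MK}+4L^2\gamma^2\Big(\frac{\sigma^2}{MK}+\frac{\zeta^2}M\Big).$$

*Proof.* See Appendix D, which is independent of the lower bounds. ∎

### 4.3 Lower Bounds of SFL

We consider all learning rates $\eta>0$ and outputs $\bar{\mathbf x}$ such that
$$\bar{\mathbf x}=\mathbf x^{(R)},\qquad\text{or}\qquad\eta\le2/L,\qquad\text{or}\qquad MK\text{ is even}.\tag{1}$$

**Theorem 2.** *Let $M\ge3$, $K,R\ge1$, $L>0$ and $\sigma,\zeta\ge0$. In each case below, there are $L$-smooth local objectives on $\mathbb R^3$ satisfying Assumptions 1 and 3, and an initial point, such that the bound holds for all $\eta$ and $\bar{\mathbf x}$ satisfying (1).*

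**Strongly convex:** *For any $0<\mu\le L/4$,*
$$\mathbb EF(\bar{\mathbf x})-F^*=\Omega\Big(\frac{\sigma^2}{\mu MKR}+\frac{\zeta^2}{\mu MR}\min\Big\{1,\frac\kappa R\Big\}\Big).$$

**General convex:** *For any prescribed $D>0$,*
$$\mathbb EF(\bar{\mathbf x})-F^*=\Omega\big(\min\{LD^2,\,S+H\}\big),$$
*where*
$$S=\frac{\sigma D}{\sqrt{MKR}},\qquad H=\min\Big\{\frac{\zeta D}{\sqrt{MR}},\frac{(L\zeta^2D^4)^{1/3}}{M^{1/3}R^{2/3}}\Big\}.$$

*Proof.* Appendix A defines the instance and chooses its parameters. Appendix B proves the stochasticity term, and Appendix C proves the heterogeneity term. ∎

The next corollary puts the bounds in the form given by Li and Lyu. Part (a) is their Theorem 5. Parts (b) and (c) are their Theorem 6, with the correction explained below.

**Corollary 3.** *In the setting of Theorem 2, the error $\mathbb EF(\bar{\mathbf x})-F^*$ has the following lower bounds.*

*(a) In the strongly convex case with $\kappa\ge4$, for a global objective and an initial point that do not depend on $M,K,R,\eta$,*
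$$\Omega\Big(\frac{\sigma^2}{\mu MKR}+\frac{\zeta^2}{\mu MR^2}\Big).$$

*(b) In the strongly convex case with $\kappa\ge4$ and $R\ge\kappa/1010$,*
$$\Omega\Big(\frac{\sigma^2}{\mu MKR}+\frac{L\sigma^2}{\mu^2MKR^2}+\frac{L\zeta^2}{\mu^2MR^2}\Big).$$

*(c) In the general convex case, let $\sigma_0=\frac{\sigma}{LD\sqrt{MK}}$ and $\zeta_0=\frac\zeta{LD\sqrt M}$. If $R\ge\max\{\sigma_0,\sigma_0^{-2},\zeta_0,\zeta_0^{-2}\}$, the bound is*
$$\Omega\Big(\min\Big\{LD^2,\frac{\sigma D}{\sqrt{MKR}}\Big\}+\frac{(L\sigma^2D^4)^{1/3}}{(MK)^{1/3}R^{2/3}}+\frac{(L\zeta^2D^4)^{1/3}}{M^{1/3}R^{2/3}}\Big).$$

*Proof.* See Appendix A.2. ∎

These hypotheses are weaker than those of Li and Lyu. They take $M\ge4$. They use $\kappa\ge2020$ in the proof of (a) and assume $\kappa\ge1010$ in (b). They require $\eta\le\frac1{101LMK}$ in (b) and (c), and their threshold on $R$ in (c) is $51^3$ times ours.

Their statement of (c) omits the cap $LD^2$, but the cap is necessary. The output $\bar{\mathbf x}=\mathbf x^{(0)}$ has error at most $LD^2/2$ on every instance. Now take $\zeta_0=1$ and $R=51^3\sigma_0$, with $\sigma_0$ a large integer. Their hypothesis holds, yet $\sigma D/\sqrt{MKR}=LD^2\sqrt{\sigma_0/51^3}$ is an arbitrarily large multiple of $LD^2$. Part (c) gives their printed bound whenever $\sigma D/\sqrt{MKR}=O(LD^2)$, that is, whenever that bound can hold.

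*Key points and limitations of Subsection 4.3.* A single instance handles all learning rates and outputs in (1). The proof uses only that each round's permutation is uniform, so it also applies when one random order is reused. We do not treat varying learning rates or non-convex lower bounds.

## 5 Comparison Between the Two Proofs

The table lists what replaces each part of the earlier lower-bound proof.

| Task | Li and Lyu (2025) | This paper |
|---|---|---|
| Splitting the learning rates | Four regimes for stochasticity and five for heterogeneity | No split for stochasticity and three cases for heterogeneity |
| Drift from a nonnegative start | Conditioning on partial sums, with a displacement bound | An exact identity and a triangle inequality |
| Drift from a negative start | Coupling with a quadratic, and a bound on $\mathbb P(x^{(r)}\ge0)$ | Not needed |
| Sums of permuted signs | Binomial estimates and sign probabilities, building on Yun et al. (2022) and Cha et al. (2023) | One fourth-moment bound |
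| Intermediate learning rates | A variance formula, a monotonicity lemma and a numerical check | Covered by the same drift lemma |
| Stochasticity terms | A second drift analysis, and the oracle bound of Nemirovski and Yudin (1983) | Cauchy–Schwarz |

## 6 Conclusion

The lower bounds of SFL follow from an exact recursion for the mean and a comparison of iterates half a round apart. Local steps affect only the coefficients in a sum of random signs, so they need no separate analysis. Since the proof never requires the iterate to stay near the start of a round, it also covers large learning rates.

## Appendix A. Proofs of Theorem 2 and Corollary 3

Fix $a\ge0$ and $\lambda,\ell>0$ with
$$4\lambda\le\ell\le\min\{L,4\lambda R\}.\tag{2}$$
Let $p=\lfloor M/2\rfloor$. Set $\tau_{2j-1}=1$ and $\tau_{2j}=-1$ for $j\in[p]$, and set $\tau_M=0$ if $M$ is odd. For $\mathbf x=(u,v,z)$ and $\xi$ uniform on $\{-1,1\}$, define
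$$F(\mathbf x)=\frac\lambda2u^2+\Big(\frac\ell4v^2-\frac\ell8v|v|\Big)+\frac\ell2z^2,\qquad f_m(\mathbf x;\xi)=F(\mathbf x)-\sigma\xi u-\zeta\tau_mv .$$
The initial point is $\mathbf x^{(0)}=(a,a,a)$.

Since $\sum_m\tau_m=0$, the global objective is $F$. Its derivative in $v$ is continuous and piecewise linear, with slopes $\ell/4$ and $3\ell/4$. Hence each $F_m$ is $\lambda$-strongly convex and $L$-smooth. Assumptions 1 and 3 hold because $|\xi|,|\tau_m|\le1$. Moreover, $\mathbf x^*=0$, $F^*=0$, and
$$F(\mathbf x)\ge\frac\lambda2u^2+\frac\ell8v^2+\frac\ell2z^2.\tag{3}$$
We write $\bar{\mathbf x}=(\bar u,\bar v,\bar z)$.

**Proposition 4.** *Under (1) and (2),*
$$\mathbb EF(\bar{\mathbf x})\ge\frac14\min\Big\{\lambda a^2,\frac{\sigma^2}{\lambda T}\Big\},\tag{4}$$
$$\mathbb EF(\bar{\mathbf x})\ge2^{-22}\min\Big\{\lambda a^2,\frac{\ell\zeta^2}{\lambda^2MR^2}\Big\}.\tag{5}$$

We prove (4) in Appendix B and (5) in Appendix C. Both concern the same instance, so the error is also at least half the sum of the two bounds.

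### A.1 Proof of Theorem 2

*Strongly convex case.* Take $\lambda=\mu$, $\ell=\min\{L,4\mu R\}$ and $a=(\sigma+\zeta)/\mu$. Then $\lambda a^2\ge(\sigma^2+\zeta^2)/\mu$ is at least each of the two claimed terms. Also,
$$\frac{\ell\zeta^2}{\lambda^2MR^2}=\frac{\zeta^2}{\mu MR}\min\Big\{4,\frac\kappa R\Big\}.$$
The claim follows from (4) and (5).

*General convex case.* We may assume $S+H>0$. Take
$$\lambda=\frac{\min\{LD^2,\max\{S,H\}\}}{4D^2},\qquad\ell=\min\{L,4\lambda R\},\qquad a=\frac D{\sqrt3}.$$
If $S\ge H$, then $\lambda D^2\le S$, and squaring gives $\lambda D^2\le\sigma^2/(\lambda T)$. If $H>S$, then $\lambda D^2$ is at most each entry in the definition of $H$. Squaring the first inequality and cubing the second gives
$$\lambda D^2\le\min\Big\{\frac{\zeta^2}{\lambda MR},\frac{L\zeta^2}{\lambda^2MR^2}\Big\}\le\frac{\ell\zeta^2}{\lambda^2MR^2}.$$
So (4) or (5) yields $\mathbb EF(\bar{\mathbf x})=\Omega(\lambda D^2)$. Finally, $\lambda D^2\ge\frac18\min\{LD^2,S+H\}$. ∎

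### A.2 Proof of Corollary 3

For (a), apply Proposition 4 with $\lambda=\mu$, $\ell=4\mu$ and $a=(\sigma+\zeta)/\mu$.

For (b), use Theorem 2 and $\kappa/R\le1010$. The second term is at most $1010$ times the first, and $\min\{1,\kappa/R\}\ge\kappa/(1010R)$.

For (c), the three terms divided by $LD^2$ are $\min\{1,\sigma_0/\sqrt R\}$, $(\sigma_0/R)^{2/3}$ and $(\zeta_0/R)^{2/3}$. If $R\ge\max\{y,y^{-2}\}$, then $(y/R)^{2/3}\le\min\{1,y/\sqrt R\}$. Taking $y=\sigma_0$ shows that the second term is at most the first. Taking $y=\zeta_0$ shows that the third equals $H$ and is at most $LD^2$. Each term is therefore at most $\min\{LD^2,S+H\}$, and Theorem 2 applies. ∎

## Appendix B. Proof of the Stochasticity Term

The first coordinate satisfies
$$u_{t+1}=(1-\eta\lambda)u_t+\eta\lambda\cdot\frac{\sigma\xi_t}\lambda .$$
The two coefficients sum to one, as do the normalized output weights. Hence, for every $\eta$,
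$$\bar u=\alpha a+\frac\sigma\lambda\sum_{t<T}\alpha_t\xi_t$$
with deterministic real coefficients satisfying $\alpha+\sum_t\alpha_t=1$. The $\xi_t$ are independent signs, so Cauchy–Schwarz gives
$$\mathbb E\bar u^2=\alpha^2a^2+\frac{\sigma^2}{\lambda^2}\sum_{t<T}\alpha_t^2\ge\alpha^2a^2+(1-\alpha)^2\frac{\sigma^2}{\lambda^2T}\ge\frac12\min\Big\{a^2,\frac{\sigma^2}{\lambda^2T}\Big\}.$$
Together with (3), this proves (4). ∎

## Appendix C. Proof of the Heterogeneity Term

Put $h=\eta\ell/2$, $q=1-h$ and $s_t=\tau_{i_t}$. The second coordinate satisfies
$$v_{t+1}=qv_t+\frac h2|v_t|+\eta\zeta s_t.\tag{6}$$

### C.1 Lower Bound of $\mathbb Ev^{(r)}$

**Lemma 5.** *If $0<\eta\le2/\ell$, then for all $r\ge0$,*
$$\mathbb Ev^{(r)}\ge\min\{a,b\},\qquad\text{where }b=\frac{(1-q^N)\zeta}{81\,\ell\sqrt M}.$$

*Proof.* Here $0\le q<1$. Fix a round and renumber its iterates as $v_0,\dots,v_N$. All expectations are unconditional. Since $\mathbb Es_t=0$, recursion (6) gives the identity
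$$\mathbb Ev_N=q^N\,\mathbb Ev_0+\frac h2\sum_{t=0}^{N-1}q^{N-1-t}\,\mathbb E|v_t|.\tag{7}$$

Let $n=pK$, so that $2n\le N\le3n$. Drop the term $\frac h2|v_t|$ from (6) and iterate $n$ times. For $n\le t\le N$, this gives
$$v_t-q^nv_{t-n}\ge W_t:=\eta\zeta\sum_{j=1}^nq^{j-1}s_{t-j}.$$
These $pK$ consecutive steps involve at most $p+1$ clients. Thus $W_t=\sum_mc_m\tau_{\pi_m}$ for deterministic $c_m\ge0$, of which at most $p+1$ are nonzero. Their sum is $\eta\zeta(1-q^n)/h=2\zeta(1-q^n)/\ell$. By the triangle inequality and Lemma 6 below,
$$\mathbb E|v_t|+q^n\,\mathbb E|v_{t-n}|\ge\mathbb E(W_t)_+\ge\frac{2\zeta(1-q^n)}{9\ell\sqrt M}.\tag{8}$$

In the sum in (7), pair each $t\in\{N-n,\dots,N-1\}$ with $t-n\ge0$. The pairs are disjoint, and each contributes $q^{N-1-t}$ times the left side of (8). These factors add up to $(1-q^n)/h$. Therefore
$$\mathbb Ev_N\ge q^N\,\mathbb Ev_0+\frac{\zeta(1-q^n)^2}{9\ell\sqrt M}\ge q^N\,\mathbb Ev_0+(1-q^N)\,b,$$
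where the last step uses $1-q^N\le1-q^{3n}\le3(1-q^n)$. The right side is a convex combination of $\mathbb Ev_0$ and $b$. Induction from $v^{(0)}=a$ finishes the proof. ∎

### C.2 Lower Bound for All Learning Rates

We now prove (5), using (3) and Jensen's inequality in each case.

*Case $\eta>2/\ell$.* We have $z^{(r)}=(1-\eta\ell)^{rN}a$ with $|1-\eta\ell|>1$. Since $\eta>2/L$, condition (1) says that $\bar{\mathbf x}=\mathbf x^{(R)}$ or that $N$ is even. Either way $|\bar z|\ge a$, so $F(\bar{\mathbf x})\ge\ell a^2/2\ge\lambda a^2$.

*Case $\eta\le\frac1{2\lambda T}$.* Bernoulli's inequality gives $\mathbb Eu^{(r)}=(1-\eta\lambda)^{rN}a\ge a/2$ for all $r\le R$. So $\mathbb E\bar u\ge a/2$ and $\mathbb EF(\bar{\mathbf x})\ge\lambda a^2/8$.

*Case $\frac1{2\lambda T}<\eta\le2/\ell$.* Here $hN\ge\theta:=\ell/(4\lambda R)$, and $\theta\le1$ by (2). Hence $1-q^N\ge1-e^{-\theta}\ge\theta/2$, which gives $b\ge\zeta/(648\lambda R\sqrt M)$. By Lemma 5,
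$$\mathbb EF(\bar{\mathbf x})\ge\frac\ell8(\mathbb E\bar v)^2\ge\frac\ell8\min\Big\{a^2,\frac{\zeta^2}{648^2\lambda^2MR^2}\Big\}.$$
Since $\ell\ge4\lambda$ and $8\cdot648^2<2^{22}$, this proves (5). ∎

### C.3 Helpful Lemma for the Heterogeneity Term

**Lemma 6.** *Let $M\ge3$, and let $c_1,\dots,c_M\ge0$ have at most $p+1$ nonzero entries. For a uniform permutation $\pi$, the sum $W=\sum_mc_m\tau_{\pi_m}$ satisfies*
$$\mathbb EW_+\ge\frac1{9\sqrt M}\sum_mc_m .$$

*Proof.* Write $W=\sum_{j=1}^pY_j$, where $Y_j=c_{\pi^{-1}(2j-1)}-c_{\pi^{-1}(2j)}$. For each $j$, exchange the positions of clients $2j-1$ and $2j$ according to an independent fair coin. The permutation stays uniform. So $W$ has the same law as $X=\sum_j\varepsilon_jY_j$, where the $\varepsilon_j$ are independent uniform signs, independent of $Y$.

For fixed $Y$, we have $\mathbb E_\varepsilon X^2=\|Y\|^2$ and $\mathbb E_\varepsilon X^4\le3\|Y\|^4$. Hölder's inequality $\mathbb E_\varepsilon X^2\le(\mathbb E_\varepsilon|X|)^{2/3}(\mathbb E_\varepsilon X^4)^{1/3}$ then gives
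$$\mathbb E_\varepsilon|X|\ge\frac{\|Y\|}{\sqrt3}\ge\frac1{\sqrt{3p}}\sum_j|Y_j|.$$
The $Y_j$ are identically distributed, and both $W$ and $Y_1$ are symmetric. Hence $\mathbb EW_+\ge\sqrt{p/3}\;\mathbb E(Y_1)_+$.

At least $M-p-1\ge(M-1)/3$ coefficients vanish. Given that client 1 occupies a position $m$ with $c_m>0$, client 2 therefore has coefficient zero with probability at least $1/3$. Thus $\mathbb E(Y_1)_+\ge\frac1{3M}\sum_mc_m$. The claim follows from $p\ge M/3$. ∎

This completes the proof of the lower bounds.

## Appendix D. Proof of Theorem 1

We follow the usual plan of treating a round as an inexact gradient step (Karimireddy et al., 2020; Mishchenko et al., 2020; Li and Lyu, 2023). One estimate serves all three cases.

### D.1 Movement Within a Round

Fix a round with iterates $\mathbf x_0,\dots,\mathbf x_N$, and condition on $\mathbf x=\mathbf x_0$. Let
$$G=\|\nabla F(\mathbf x)\|,\quad\mathbf y_m=\nabla F_m(\mathbf x)-\nabla F(\mathbf x),\quad V=\frac1M\sum_m\|\mathbf y_m\|^2,\quad\Delta^2=\max_{t\le N}\mathbb E\|\mathbf x_t-\mathbf x\|^2.$$
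Smoothness and Assumption 1 make $\Delta$ finite. With $\nu_j$ the gradient noise at step $j$,
$$\mathbf x-\mathbf x_t=\eta\Big(t\nabla F(\mathbf x)+\sum_{j<t}\mathbf y_{i_j}+\sum_{j<t}\nu_j\Big)+\eta\sum_{j<t}\big(\nabla F_{i_j}(\mathbf x_j)-\nabla F_{i_j}(\mathbf x)\big).\tag{9}$$
The last term has root mean square at most $\gamma L\Delta\le\Delta/6$.

Given $\pi$, the $\nu_j$ are martingale differences. Also, $\mathbb E\mathbf y_{\pi_m}=0$, and $\mathbb E\langle\mathbf y_{\pi_m},\mathbf y_{\pi_{m'}}\rangle=-V/(M-1)\le0$ for $m\ne m'$. Each $\mathbf y_{\pi_m}$ occurs at most $K$ times. So the first term in (9) has mean square at most $\gamma^2(G^2+V/M+\sigma^2/N)$. For $t=N$ we can omit $V/M$, because $\sum_m\mathbf y_m=0$. Minkowski's inequality and $(6/5)^2\le3/2$ now give
$$\Delta^2\le\frac32\gamma^2\Big(G^2+\frac VM+\frac{\sigma^2}N\Big),\qquad\mathbb E\|\mathbf x_N-\mathbf x\|^2\le2\gamma^2\Big(G^2+\frac{\sigma^2}N\Big)+\frac13\gamma L\Delta^2.\tag{10}$$

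### D.2 Convex Cases

Let $\delta=F(\mathbf x)-F^*$. A convex $L$-smooth function $g$ satisfies the standard inequality
$$\|\nabla g(\mathbf x)-\nabla g(\mathbf x^*)\|^2\le2L\big(g(\mathbf x)-g(\mathbf x^*)-\langle\nabla g(\mathbf x^*),\mathbf x-\mathbf x^*\rangle\big).$$
It gives $G^2\le2L\delta$ and $V\le\frac1M\sum_m\|\nabla F_m(\mathbf x)\|^2\le4L\delta+2\zeta_*^2$. Hence $G^2+V/M\le4L\delta+2\zeta_*^2/M$. This also holds for $M=1$, where $V=0$.

Smoothness, strong convexity and $\|\mathbf x_t-\mathbf x^*\|^2\ge\frac12\|\mathbf x-\mathbf x^*\|^2-\|\mathbf x_t-\mathbf x\|^2$ give the three-point inequality of Karimireddy et al. (2020):
$$\langle\nabla F_m(\mathbf x_t),\mathbf x-\mathbf x^*\rangle\ge F_m(\mathbf x)-F_m(\mathbf x^*)+\frac\mu4\|\mathbf x-\mathbf x^*\|^2-L\|\mathbf x_t-\mathbf x\|^2.$$
Expand $\|\mathbf x_N-\mathbf x^*\|^2$ around $\mathbf x$, sum this inequality over the round with $m=i_t$, and apply (10). With $Q=\sigma^2/N+\zeta_*^2/M$,
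$$\begin{aligned}\mathbb E\|\mathbf x_N-\mathbf x^*\|^2-\Big(1-\frac{\mu\gamma}2\Big)\|\mathbf x-\mathbf x^*\|^2&\le-2\gamma\delta+2\gamma^2\Big(G^2+\frac{\sigma^2}N\Big)+\frac73\gamma L\Delta^2\\&\le-(2-4\gamma L-14\gamma^2L^2)\gamma\delta+\frac{2\gamma^2\sigma^2}N+7L\gamma^3Q.\end{aligned}$$
Here $2-4\gamma L-14\gamma^2L^2\ge2/3$. Take full expectations, multiply by $w_r$, and sum over $r=0,\dots,R$, running one extra round for the analysis. The left side telescopes, and convexity of $F$ gives
$$\mathbb EF(\bar{\mathbf x})-F^*\le\frac{3D^2}{2\gamma\sum_rw_r}+\frac{3\gamma\sigma^2}N+11L\gamma^2Q.$$
If $\mu=0$, then $\sum_rw_r\ge R$. If $\mu\gamma R\ge1$, then $\sum_rw_r\ge\frac2{\mu\gamma}(e^{\mu\gamma R/2}-1)\ge\frac3{4\mu\gamma}e^{\mu\gamma R/2}$. These give the two values of $B$.

### D.3 Non-convex Case

By (9),
$$\mathbb E\langle\nabla F(\mathbf x),\mathbf x_N-\mathbf x\rangle\le-\gamma G^2+\gamma LG\Delta\le-\frac\gamma2G^2+\frac\gamma2L^2\Delta^2.$$
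Now use smoothness, (10), $V\le\beta^2G^2+\zeta^2$ and $\gamma^2L^2(1+\beta^2/M)\le1/36$:
$$\begin{aligned}\mathbb EF(\mathbf x_N)-F(\mathbf x)&\le-\frac\gamma3G^2+\frac{L\gamma^2\sigma^2}N+\frac23\gamma L^2\Delta^2\\&\le-\frac\gamma4G^2+\frac{L\gamma^2\sigma^2}N+L^2\gamma^3\Big(\frac{\sigma^2}N+\frac{\zeta^2}M\Big).\end{aligned}$$
Take full expectations, sum over the $R$ rounds, and divide by $\gamma R/4$. ∎

## References

J. Cha, J. Lee, and C. Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. *ICML*, 2023. arXiv:2303.07160.

K. Chang et al. Distributed deep learning networks among institutions for medical imaging. *Journal of the American Medical Informatics Association*, 2018.

M. Glasgow, H. Yuan, and T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. *AISTATS*, 2022. arXiv:2111.03741.

S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

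Y. Li and X. Lyu. Convergence analysis of sequential federated learning on heterogeneous data. *NeurIPS*, 2023. arXiv:2311.03154.

Y. Li and X. Lyu. Sharp bounds for sequential federated learning on heterogeneous data. *Journal of Machine Learning Research*, 26, 2025. arXiv:2405.01142.

Z. Liu. Random reshuffling for smooth convex optimization: Dominates stochastic gradient descent. arXiv:2611.07406, 2026.

B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

K. Mishchenko, A. Khaled, and P. Richtárik. Random reshuffling: Simple analysis with vast improvements. *NeurIPS*, 2020.

A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

S. Rajput, A. Gupta, and D. Papailiopoulos. Closing the convergence gap of SGD without replacement. *ICML*, 2020. arXiv:2002.10400.

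I. Safran and O. Shamir. How good is SGD with random shuffling? *COLT*, 2020. arXiv:1908.00045.

I. Safran and O. Shamir. Random shuffling beats SGD only after many epochs on ill-conditioned problems. *NeurIPS*, 2021. arXiv:2106.06880.

B. Woodworth, K. K. Patel, S. Stich, Z. Dai, B. Bullins, B. McMahan, O. Shamir, and N. Srebro. Is local SGD better than minibatch SGD? *ICML*, 2020. arXiv:2002.07839.

C. Yun, S. Rajput, and S. Sra. Minibatch vs local SGD with shuffling: Tight convergence bounds and beyond. *ICLR*, 2022. arXiv:2110.10342.
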